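\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{How Rugged Can the Local Entropy Be?\\
Spurious Maxima and Traps in Replicated Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replicated simulated annealing replaces an energy on $\{-1,+1\}^N$ by its local entropy, which is expected to be the smoother function. We determine how far this expectation can fail. For every fixed coupling $\gamma$ and all superpolynomial $k$, we find the exact logarithmic asymptotics of the largest number of local maxima that $k$ ground states can produce at zero temperature. This number is not bounded by any power of $k$. In contrast, at most $k^{\log 2/\log(1+\tanh\gamma)}$ maxima are as high as the one produced by a lone ground state, and this exponent is optimal. For exponentially large $k$, both bounds are approached by maxima of depth of order $N$. These trap the replicas on landscapes without barriers, where a single copy equilibrates in polynomial time.
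\end{abstract}

\section{Introduction}

A common strategy for minimizing a function with many local minima is to smooth it first. For neural networks with binary weights, Baldassi et al.\ \cite{Bal} proposed a smoothing that also favours wide minima. It is called the local entropy, and one can sample according to it by annealing several copies of the system that attract each other. The resulting algorithm, Replicated Simulated Annealing, performs well in experiments on learning and inference problems \cite{Bal,ART}.

Gripon, L\"owe and Vermet \cite{GLV} analyze this algorithm for an arbitrary energy $E$ on $\Sigma=\{-1,+1\}^N$. They conclude that the inverse temperature $\beta$ should tend to infinity while the coupling $\gamma$ remains finite. In this limit only the set $S$ of global minima of $E$ matters, and the local entropy becomes
\[
\Phi_{\infty,\gamma}(\sigma)=\log\sum_{\tau\in S}e^{-2\gamma d(\sigma,\tau)},
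\]
where $d$ is the Hamming distance. They regard it as plausible that the local entropy is much smoother than $E$, and they examine the limit for a model landscape with $b^N$ global minima. This suggests the question we answer here. \emph{If $E$ has $b^N$ minima, or more generally $k$ minima, how many local maxima can its local entropy have at a given coupling?} A small example shows that there can be more than $k$.

\begin{example}\label{ex:three}
Split the coordinates into three blocks of length $t$. Let $S=\{\tau^1,\tau^2,\tau^3\}$, where $\tau^j$ equals $-1$ on block $j$ and $+1$ elsewhere. Put $x=e^{-2\gamma}$. The function $\exp\Phi_{\infty,\gamma}$ equals $3x^t$ at $(+1,\dots,+1)$ and $x^{t-1}+2x^{t+1}$ at each neighbour of this point. So for $1/2<x<1$ this point is a strict local maximum. For large $t$ the three points of $S$ are strict local maxima too. Cartesian powers of $S$ give $k$ minima and $k^{\log4/\log3}\approx k^{1.26}$ local maxima.
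\end{example}

The example imitates a construction for Gaussian mixtures \cite{EFR}. In that setting the upper and lower bounds of \cite{AEH,Ngu} on the number of modes are far apart. On the cube, Mont\'ufar and Morton \cite{MM} ask how many product measures must be mixed to obtain a given number of modes. They show that $k$ components give at most $k$ \emph{strong} modes, that is, points heavier than all their neighbours together. Our question is theirs for ordinary modes and components with a common noise level. Also, $-\exp\Phi_{\infty,\gamma}$ is the energy of the exponential Hopfield model \cite{Dem} with patterns $S$, so we are asking for the largest possible number of stable states of that model. For random patterns, spurious stable states were constructed by Gayrard \cite{Gay}. We know of no earlier worst-case bound of the right order.

The answer is explicit. Let $h$ be the binary entropy function, let $\vep=1/(1+e^{2\gamma})$, and write
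\[
\log b=h(\vep+p\tanh\gamma)-h(\vep),\qquad 0<p\le 1/2 .
\]
Then $b^N$ minima never produce more than $e^{Nh(p)}$ local maxima, and they can produce $e^{Nh(p)-o(N)}$ (Theorem \ref{thm:count}). Take $\gamma=0.8$, one of the best values in the experiments of \cite{GLV}. Then $1.28^N$ minima can produce $2^{N-o(N)}$ local maxima, whereas $1.27^N$ minima cannot.

The paper is organized as follows. Section 2 fixes the notation. In Section 3 we prove the formula above, including subexponential $k$. We then prove a sharp inequality, valid at all temperatures, which limits the number of high local maxima (Theorem \ref{thm:high}). In Section 4 we show that the spurious maxima can be deep and can trap the algorithm even when $E$ has no barriers (Theorem \ref{thm:traps}). Section 5 concludes.

\section{Local entropy and replicas}

Let $E:\Sigma\to\mathbb R$ satisfy $\min E=0$, and put $S=\{E=0\}$. For $\gamma>0$ and $0\le\beta\le\infty$ let
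\[
\Phi_{\beta,\gamma}(\sigma)=\log\sum_{\tau\in\Sigma}e^{-\beta E(\tau)-2\gamma d(\sigma,\tau)},
\qquad Z_\beta=\sum_{\tau\in\Sigma}e^{-\beta E(\tau)},
\]
where $e^{-\infty E}$ means the indicator of $S$. As $\langle\sigma,\tau\rangle=N-2d(\sigma,\tau)$, this is the function of \cite{GLV} minus the constant $\gamma N$. A lone ground state produces a maximum of height $0$, and $\Phi_{\beta,\gamma}\ge0$ on $S$.

Every nonempty $S$ arises from the energy $d(\cdot,S)$, which has no local minima outside $S$. In our examples $|S|$ may therefore be read as the total number of local minima of $E$.

With $y$ replicas, consider the probability measure on $\Sigma\times S^y$ given by
\begin{equation}\label{eq:Q}
Q(\sigma,\tau^1,\dots,\tau^y)\ \propto\ \prod_{a=1}^y e^{-2\gamma d(\sigma,\tau^a)} .
\end{equation}
The centre $\sigma$ has law $P(\sigma)\propto\exp(y\Phi_{\infty,\gamma}(\sigma))$. The replicas have law $\overline Q\propto\prod_i\cosh(\gamma\sum_a\tau^a_i)$ on $S^y$. This is the limit law of Replicated Simulated Annealing with fixed $\gamma$ found in \cite[Section 3.1]{GLV}.

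\begin{definition}
A point is a \emph{local maximum} of a function on $\Sigma$ if no neighbour has a larger value. It is \emph{strict} if all neighbours have smaller values. We write $L_\gamma(N,k)$ for the largest number of strict local maxima of $\Phi_{\infty,\gamma}$ over all $S\subset\Sigma$ with $1\le|S|\le k$.
\end{definition}

From now on we identify $\Sigma$ with $\F^N$ and write $|\sigma|$ for the Hamming weight. Logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$. We put
\[
x=e^{-2\gamma},\qquad \vep=\frac{x}{1+x},\qquad \rho=1-2\vep=\tanh\gamma,\qquad \kappa=\frac1x-x .
\]
The letter $\xi$ denotes a vector of independent Bernoulli($\vep$) variables. We often use
\begin{equation}\label{eq:basic}
x^{d(\sigma,\tau)}=(1+x)^N\,\PP(\sigma+\xi=\tau),\qquad
\frac{x^{\vep}}{1+x}=e^{-h(\vep)},\qquad 1+\rho=\frac2{1+x}.
\end{equation}
For a nonzero measure $\mu$ on a cube let
\[
V_\mu(\sigma)=\sum_\tau\mu(\tau)x^{d(\sigma,\tau)},\qquad
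w_\sigma(\tau)=\frac{\mu(\tau)x^{d(\sigma,\tau)}}{V_\mu(\sigma)} .
\]
A set stands for its counting measure, so $\Phi_{\infty,\gamma}=\log V_S$.

\begin{lemma}\label{lem:local}
Let $\tau$ have law $w_\sigma$, and let $D_i$ be the indicator of $\tau_i\ne\sigma_i$. Flipping the coordinates of $\sigma$ in a set $I$ multiplies $V_\mu$ by
\[
\EE\prod_{i\in I}\bigl(1+\kappa(D_i-\vep)\bigr).
\]
In particular, $\sigma$ is a local maximum of $V_\mu$ if and only if $w_\sigma(\tau_i\neq\sigma_i)\le\vep$ for all $i$.
\end{lemma}

\begin{proof}
The factor $1+\kappa(D_i-\vep)$ equals $x$ if $D_i=0$ and $1/x$ if $D_i=1$.
\end{proof}

\section{The number of local maxima}

We first count all local maxima, and then those of height at least $0$.

\subsection{All local maxima}

For $0\le p\le1/2$ let
\[
J(p)=h(\vep+\rho p)-h(\vep).
\]
This is the mutual information between a Bernoulli($p$) bit and a copy of it flipped with probability $\vep$. The function $J$ is concave and strictly increasing, with $J(0)=0$ and $J'(0)=2\gamma\tanh\gamma$. Define $\Psi_\gamma$ on $[0,\infty)$ by
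\[
\Psi_\gamma(J(p))=h(p)\quad(0\le p\le 1/2),\qquad \Psi_\gamma(s)=\log2\quad(s\ge J(1/2)).
\]
Mrs.\ Gerber's lemma \cite{WZ} states that $J\circ h^{-1}$ is convex on $[0,\log 2]$, where $h^{-1}$ takes values in $[0,1/2]$. Hence $\Psi_\gamma$ is concave and nondecreasing.

By Lemma \ref{lem:local}, one random element of $S$ predicts each bit of a local maximum with error at most $\vep$. It is thus a random access code for the set of local maxima. The following proof combines the entropy argument for such codes (see Nayak \cite{Nay}) with the concavity of $\Psi_\gamma$.

\begin{proposition}\label{prop:upper}
If $\mu$ is supported on at most $k$ points, then $V_\mu$ has at most $\exp\bigl(N\Psi_\gamma(\frac{\log k}{N})\bigr)$ local maxima.
\end{proposition}

\begin{proof}
Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. First let $X,Y$ be bits with $d_j:=\PP(Y\ne X\mid X=j)\le\vep$ for $j=0,1$. Put $t=\rho/(1-d_0-d_1)\le1$. Using independent randomness, let $Y'$ equal $Y$, $1$ or $0$ with probabilities $t$, $\vep-td_0$ and $\vep-td_1$, respectively. These numbers are nonnegative and sum to one. We have $\PP(Y'\ne X\mid X=j)=\vep$ for both $j$. By the data processing inequality,
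\begin{equation}\label{eq:onebit}
\mathsf H(X)=\Psi_\gamma(\mathsf I(X;Y'))\le\Psi_\gamma(\mathsf I(X;Y)).
\end{equation}
The bound is trivial if $X$ is constant.

Now let $X$ be uniform on the set $\mathcal M$ of local maxima, and given $X$ let $Y$ have law $w_X$. By Lemma \ref{lem:local}, inequality \eqref{eq:onebit} applies to $(X_i,Y_i)$ conditionally on any value of $X_{<i}=(X_1,\dots,X_{i-1})$. Jensen's inequality gives
\[
\log|\mathcal M|=\sum_i\mathsf H(X_i\mid X_{<i})
\le N\,\Psi_\gamma\Bigl(\frac1N\sum_i\mathsf I(X_i;Y_i\mid X_{<i})\Bigr).
\]
The last sum is at most $\sum_i\mathsf I(X_i;Y\mid X_{<i})=\mathsf I(X;Y)\le\log k$.
\end{proof}

For the converse we use random points on two adjacent Hamming spheres. If their radius is tuned correctly, most points of a smaller sphere become strict local maxima. The last step of the proof is the truncated second moment estimate familiar from soft covering and importance sampling \cite{HV,CD}.

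\begin{proposition}\label{prop:sphere}
There is $C=C(\gamma)$ such that for all large $N$ and all integers $3\le r\le N/2-N^{2/3}$ there is a set $S$ with
\[
\log|S|\le NJ(r/N)+C\bigl(\sqrt{r\log N}+\log N\bigr)
\]
for which at least half of the points of weight $r$ are strict local maxima of $V_S$.
\end{proposition}

\begin{proof}
Implied constants depend only on $\gamma$. Put $p=r/N$ and $q=\vep+\rho p\in[\vep,1/2]$.

\emph{Step 1: a radial measure.} Let $\theta=j+\phi\in[0,N]$, with $j\in\{0,\dots,N-1\}$ and $\phi\in[0,1]$. Let $\nu$ be the mixture of the uniform laws on the spheres $\{|\tau|=j\}$ and $\{|\tau|=j+1\}$ with weights $1-\phi$ and $\phi$. Then $V_\nu(\sigma)=v_{|\sigma|}$ for positive numbers $v_i$, and
\[
\sum_{i=0}^N\binom Ni v_iz^i=(x+z)^j(1+xz)^{N-j-1}\bigl[(1-\phi)(1+xz)+\phi(x+z)\bigr].
\]
All roots of this polynomial are real, so Newton's inequalities give $v_i^2\ge v_{i-1}v_{i+1}$. Thus the ratios $R_i=v_{i+1}/v_i\in[x,1/x]$ are nonincreasing in $i$.

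The quotient $v_{r+1}/v_{r-1}$ is continuous in $\theta$. It equals $x^2$ at $\theta=0$ and $x^{-2}$ at $\theta=N$. Fix $\theta$ such that $v_{r+1}=v_{r-1}$. Then $R:=R_{r-1}=1/R_r\ge1$ and $v_r=\max_iv_i$.

\emph{Step 2: the size of $R$.} Let $|\sigma|=i\le N/2$, and let $\tau$ have the law $w_\sigma$ associated with $\nu$. Let $T_0$ and $T_1$ be the sums of the $D_l$ over the zeros and over the ones of $\sigma$. Then $|\tau|=i+T_0-T_1$. By Lemma \ref{lem:local}, for distinct zeros $l,l'$,
\[
\EE D_l=\vep+\frac{R_i-1}{\kappa},\qquad \Cov(D_l,D_{l'})=-\frac{R_i(R_i-R_{i+1})}{\kappa^2}.
\]
For the ones of $\sigma$, the means are $\vep+(R_{i-1}^{-1}-1)/\kappa$ and the covariances are $(v_{i-2}v_i-v_{i-1}^2)/(\kappa v_i)^2\le0$. With $l$ a zero of $\sigma$, we have
\begin{equation}\label{eq:var}
0\le\Var T_0=(N-i)\Var D_l-(N-i)(N-i-1)\frac{R_i(R_i-R_{i+1})}{\kappa^2}.
\end{equation}
Hence $R_i-R_{i+1}=O(1/N)$ for $i\le N/2$. In particular $R_{r-2}$ and $R_{r-1}$ are $1+O(1/N)$.

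Take $i=r-1$. All $D_l$ now have mean $\vep+O(1/N)$, so $\EE|\tau|=Nq+O(1)$. Since $|\tau|$ takes at most two adjacent values,
\begin{equation}\label{eq:support}
|\tau|=Nq+O(1)\quad\text{on the support of }\nu .
\end{equation}
Moreover $\Var|\tau|\le1/4$ and $\Var T_1\le r\vep(1-\vep)+O(1)$. It follows that $\Var T_0\le r\vep(1-\vep)+O(\sqrt N)$. Inserting this in \eqref{eq:var} gives
\[
N^2(R^2-1)/\kappa^2\ \ge\ (N-2r)\vep(1-\vep)-O(\sqrt N).
\]
The right side tends to infinity uniformly in $r$. So $R\ge1+3N^{-2}$ for large $N$.

\emph{Step 3: no typical term is large.} Average $V_\nu$ over a vector of independent Bernoulli($p$) bits. By \eqref{eq:basic} and \eqref{eq:support},
\[
v_r\ge(1+x)^N\sum_\tau\nu(\tau)q^{|\tau|}(1-q)^{N-|\tau|}=(1+x)^Ne^{-Nh(q)+O(1)} .
\]
The same lower bound holds for $v_{r\pm1}\ge xv_r$. Also $\max\nu=O(Ne^{-Nh(q)})$ by \eqref{eq:support}. Let $|\sigma|\in\{r-1,r,r+1\}$. We obtain $w_\sigma(\tau)\le O(N)\,\PP(\sigma+\xi=\tau)$.

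Call $\tau$ \emph{exceptional} for $\sigma$ if $T_1<\vep|\sigma|-\sqrt{3|\sigma|\log N}$. By Hoeffding's inequality the exceptional points have $w_\sigma$-mass $O(N^{-5})$. Every other $\tau$ in the support of $\nu$ satisfies
\[
d(\sigma,\tau)=|\tau|-|\sigma|+2T_1\ge\vep N-O(\sqrt{r\log N}).
\]
For these $\tau$, and a suitable $C'=C'(\gamma)$, identity \eqref{eq:basic} yields
\[
x^{d(\sigma,\tau)}/V_\nu(\sigma)\le A:=\exp\bigl(NJ(p)+C'\sqrt{r\log N}\bigr).
\]

\emph{Step 4: thinning.} Put $K=N^{10}A$. Then $K\max\nu\le e^{-Nh(\vep)+o(N)}\le1$. Include each $\tau$ in $S$ independently with probability $K\nu(\tau)$.

For $\sigma$ as in Step 3, the variable $V_S(\sigma)/(KV_\nu(\sigma))$ has mean one. The exceptional points contribute $O(N^{-5})$ to this mean. The contribution of the others has variance at most $A/K=N^{-10}$. By Markov's inequality the variable is within $N^{-2}$ of one, except with probability $O(N^{-3})$.

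If this holds at a point of weight $r$ and at its $N$ neighbours, the point is a strict local maximum, because $R(1-N^{-2})>1+N^{-2}$. So with probability $1-o(1)$ at least half of the points of weight $r$ are strict local maxima. Finally, $|S|\le2K$ with probability at least $1/2$.
\end{proof}

Together the two propositions answer our question.

\begin{theorem}\label{thm:count}
For all $N$, $k$ and $\gamma>0$ we have $\log L_\gamma(N,k)\le N\Psi_\gamma(\frac{\log k}{N})$. If $\gamma$ is fixed, $N\to\infty$ and $\log k/\log N\to\infty$, then
\[
\log L_\gamma(N,k)=(1+o(1))\,N\,\Psi_\gamma\Bigl(\frac{\log k}N\Bigr).
\]
If in addition $\log k=o(N)$, then
\[
\log L_\gamma(N,k)=(1+o(1))\,\frac{\log k\cdot\log(N/\log k)}{2\gamma\tanh\gamma}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. Put $s=(\log k)/N$ and fix $\eta\in(0,1)$. Define $p$ by $J(p)=\min\{(1-\eta)s,J(1/2)\}$, and let $r=\lfloor\min\{Np,N/2-N^{2/3}\}\rfloor$.

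The ratio $J(p)/p$ lies between two positive constants. Hence $r=O(\log k)$, $r/\log N\to\infty$ and $r/(Np)\to1$. The set in Proposition \ref{prop:sphere} therefore has $\log|S|\le(1-\eta+o(1))\log k$. Consequently, for large $N$,
\[
\log L_\gamma(N,k)\ge\log\Bigl(\frac12\binom Nr\Bigr)\ge(1-o(1))Nh(p).
\]
By concavity $h(p)=\Psi_\gamma((1-\eta)s)\ge(1-\eta)\Psi_\gamma(s)$, and $\eta$ was arbitrary. The last assertion follows from $\Psi_\gamma(s)\sim s\log(1/s)/J'(0)$ as $s\to0$.
\end{proof}

\begin{remarks}
(a) Since $J(p)<h(p)$ for $p>0$, we have $\Psi_\gamma(s)>s$ for $0<s<\log2$. So for every $\gamma$ and every $1<b<2$, smoothing a landscape with $b^N$ minima can multiply the number of optima by an exponential factor. One can reach $2^{N-o(N)}$ local maxima if and only if $b\ge2e^{-h(\vep)}$.

(b) For $k=N^a$ with $a\ge a_0(\gamma)$ fixed, the two propositions (with $r=\lceil\log N\rceil$) show that $\log L_\gamma(N,k)$ has order $(\log N)^2$.

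(c) For fixed $E$ and sufficiently large finite $\beta$, every strict local maximum of $\Phi_{\infty,\gamma}$ is one of $\Phi_{\beta,\gamma}$, and every local maximum of $\Phi_{\beta,\gamma}$ is one of $\Phi_{\infty,\gamma}$. Both bounds thus apply to the late stages of any cooling schedule with $\beta\to\infty$.
\end{remarks}

\subsection{High local maxima}

As $y\to\infty$, the law of the centre tends to the uniform law on the global maxima of the local entropy. These have height at least $0$. We show that only polynomially many local maxima, in terms of $k$, reach this height. The exponent is
\[
y_*=y_*(\gamma)=\frac{\log2}{\log(1+\tanh\gamma)}>1 .
\]
We need an inequality in one variable.

\begin{lemma}\label{lem:twopoint}
Let $a=(1-\vep)y_*$ and $b=\vep y_*$. For $0\le t\le1$,
\[
f(t):=(1+\rho t)^{y_*}+(1-t)^a(1+t)^b\le2 .
\]
\end{lemma}

\begin{proof}
We have $f(0)=f(1)=2$. With $u=1+\rho\in(1,2)$ we can write $a=\frac{\log2}{2}\cdot\frac{u}{\log u}$. As $u/\log u$ is strictly decreasing on $(1,2]$, we get $a>1$. Next,
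\[
f'(t)=y_*\bigl[\rho(1+\rho t)^{y_*-1}-(\rho+t)(1-t)^{a-1}(1+t)^{b-1}\bigr].
\]
For $-\rho<t<1$ let $g(t)$ be the logarithm of the first term in the bracket divided by the second. Then $g$ has the sign of $f'$, we have $g(0)=0$, and
\[
g'(t)=\frac{y_*-1}{t+1/\rho}-\frac1{t+\rho}-\frac{a-1}{t-1}-\frac{b-1}{t+1}.
\]
The four residues sum to $y_*-a-b=0$. Over the common denominator, the numerator of $g'$ therefore has degree at most two. On $(-\rho,1)$ the function $g'$ has no pole and runs from $-\infty$ to $+\infty$. So it changes sign exactly once, and $g$ first decreases and then increases.

Since $g(0)=0$, once $g$ is positive at a point of $(0,1)$ it stays positive. Hence $f$ attains its maximum over $[0,1]$ at an endpoint.
\end{proof}

\begin{theorem}\label{thm:high}
Let $E$, $\gamma>0$ and $0\le\beta\le\infty$ be arbitrary, and let $\mathcal M$ be the set of local maxima of $\Phi_{\beta,\gamma}$. Then for all real $y\ge y_*$,
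\[
\sum_{\sigma\in\mathcal M}\exp\bigl(y\Phi_{\beta,\gamma}(\sigma)\bigr)\le Z_\beta^{\,y}.
\]
In particular, at most $|S|^{y_*}$ local maxima of $\Phi_{\infty,\gamma}$ have height at least $0$.
\end{theorem}

\begin{proof}
By monotonicity of $\ell^y$-norms we may take $y=y_*$. For a nonnegative measure $\mu$ on $\F^N$ with total mass $|\mu|$, define
\[
U_\mu(\sigma)=\inf_{z\in(0,1]^N}\ \sum_\tau\mu(\tau)x^{d(\sigma,\tau)}\prod_{i=1}^Nz_i^{\mathbf 1\{\tau_i\ne\sigma_i\}-\vep}.
\]
By Jensen's inequality the sum is at least
\[
V_\mu(\sigma)\exp\Bigl(\sum_i\bigl(w_\sigma(\tau_i\ne\sigma_i)-\vep\bigr)\log z_i\Bigr).
\]
Lemma \ref{lem:local} then gives $U_\mu\ge V_\mu$ at every local maximum of $V_\mu$. It suffices to prove
\begin{equation}\label{eq:U}
\sum_{\sigma\in\F^N}U_\mu(\sigma)^{y}\le|\mu|^{y}
\end{equation}
for all $\mu$, and to apply this to $\mu=e^{-\beta E}$.

We use induction on $N$, the case $N=0$ being trivial. Let $\mu_0,\mu_1$ be the restrictions of $\mu$ to $\tau_N=0$ and $\tau_N=1$, seen as measures on $\F^{N-1}$. By homogeneity and symmetry assume $|\mu_0|=(1+t)/2$ and $|\mu_1|=(1-t)/2$ with $t\in[0,1]$. Fixing $z_N=z$ in the infimum shows that
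\[
U_\mu(\sigma',j)\le U_{\nu_{j,z}}(\sigma'),\qquad\text{where }\nu_{j,z}=z^{-\vep}(\mu_j+zx\mu_{1-j}).
\]
Choose $z=1$ for $j=0$, and $z=(1-t)/(1+t)$ for $j=1$ (let $z\downarrow0$ if $t=1$). By \eqref{eq:basic} the two masses are
\[
\frac{1+\rho t}{1+\rho}\qquad\text{and}\qquad\frac{(1-t)^{1-\vep}(1+t)^{\vep}}{1+\rho}.
\]
Since $(1+\rho)^y=2$, the induction hypothesis bounds the left side of \eqref{eq:U} by $f(t)/2$. This is at most one by Lemma \ref{lem:twopoint}.
\end{proof}

\begin{remarks}
(a) For $E\equiv0$ there is equality at $y=y_*$, and the inequality fails for every smaller $y$. In Remarks \ref{rem:sharp} we show that the exponent is also optimal for deep, well separated maxima.

(b) The number $1/y_*$ is the exponent in Samorodnitsky's bound \cite{Sam} on the largest value of a noisy function, which is also proved by induction from one dimension. That bound does not count maxima. The rates $\log2-h(\vep)$ and $\log(1+\rho)$ are known as thresholds for a noisy code to be close to uniform, in relative entropy and in the supremum norm respectively \cite{HV,PB}.
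\end{remarks}

\section{Traps of the replicated chain}

The maxima built in Proposition \ref{prop:sphere} are very shallow, so one might hope that the algorithm ignores spurious maxima. We now show that, at an arbitrarily small cost in the exponents, they can have depth of order $N$. This can happen on a landscape that is easy for a single copy.

At zero temperature, a single copy on $S$ proposes to flip a uniformly chosen spin and accepts if the result lies in $S$. By a \emph{replicated chain} we mean any Markov chain on $S^y$ that preserves $\overline Q$ and flips at most one spin of one replica per step. The zero-temperature Metropolis chain of Replicated Simulated Annealing is an example. We write $\partial W$ for the set of points outside $W$ with a neighbour in $W$.

\begin{theorem}\label{thm:traps}
Fix $\gamma>0$, $0<p<1/2$ and $\zeta>0$. Put $q=\vep+\rho p$ and let $J(p)\le s<h(q)$. There are $c>0$ and $y_0$ such that for all large $N$ there are a set $S\subset\Sigma$ and an integer $L$ with
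\[
|S|\le e^{(s+\zeta)N},\qquad L\ge e^{(h(p)-\zeta)N}
\]
and the following properties, where $\Phi=\Phi_{\infty,\gamma}$.
\begin{enumerate}
\item[(i)] The set $S$ is connected, and the single copy chain on $S$ has spectral gap at least $1/(3N^6)$.
\item[(ii)] There are disjoint sets $W_1,\dots,W_L\subset\Sigma$, all at distance at least $cN$ from $S$, such that
\[
\max_{W_j}\Phi\ge\max_{\partial W_j}\Phi+cN,\qquad
\max_{W_j}\Phi\ge\bigl(s-h(q)+\log(1+x)-\zeta\bigr)N .
\]
\item[(iii)] For every integer $y\ge y_0$ there are disjoint nonempty sets $\mathcal A_1,\dots,\mathcal A_L\subset S^y$ such that any replicated chain started from $\overline Q(\cdot\mid\mathcal A_j)$ leaves $\mathcal A_j$ within $t$ steps with probability at most $te^{-cyN}$.
\end{enumerate}
\end{theorem}

\begin{remarks}\label{rem:sharp}
(a) With $s=J(p)$ we have $h(p)=\Psi_\gamma(s)$. So deep maxima approach the bound of Theorem \ref{thm:count}.

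(b) Take $\zeta$ small and $s=h(q)-\log(1+x)+\zeta$. This is admissible because $\log(1+x)\le h(\vep)$. Every $W_j$ then contains a local maximum of height at least $0$, and $|S|\le(1+\rho)^Ne^{2\zeta N}$. Letting $p\to1/2$ and $\zeta\to0$ shows that deep maxima approach the exponent $y_*$ of Theorem \ref{thm:high}.

(c) For $E=d(\cdot,S)$, every configuration descends to the connected set $S^y$. Hence the barrier constant $m$, which governs the cooling schedules of \cite[Section 3.1]{GLV}, is zero. The traps are invisible to this constant.
\end{remarks}

The proof occupies the rest of the section. We use a small number $\eta\in(0,1/4]$, chosen in terms of $\gamma,p,s,\zeta$, and then take $N$ large. The constants $c_1,c_2,c_3$ and those implied by $O(\eta)$ depend only on $\gamma$. We write $N=n+2n'$ with $n'=\lceil c_2\eta N\rceil$, where $c_2$ is specified below. The wells will be built in the first $n$ coordinates.

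\subsection{A parity-check code}

We use the existence of expander codes \cite{SS}, \cite[Chapter 8]{RU} in the following form. There are $\ell$ and $\delta_0>0$, depending on $\eta$, such that for all large $n$ there is a matrix $H$ over $\F$ with $n$ columns, $M\le\eta^2n$ rows and at most $\ell$ ones in each row and column, for which
\[
|He|\ge|e|\qquad\text{whenever }|e|\le\delta_0n .
\]
Indeed, in a random bipartite graph with left degree $5$ and right degree $\ell$, with high probability every set of $j\le\delta_0n$ left vertices has at least $3j$ neighbours. At least $j$ of these are joined to the set by exactly one edge. Divisibility conditions on $n$ are removed by deleting columns.

Let $\xi$ now have length $n$, and put $\pi(e)=\PP(H\xi=He)$.

\begin{lemma}\label{lem:code}
We have $\pi(0)\ge e^{-\eta^2n}$. With $c_0=\rho^\ell/\ell^2$, we have $\pi(e)\le e^{-c_0|e|}\pi(0)$ for $|e|\le\delta_0n$.
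\end{lemma}

\begin{proof}
Fourier inversion gives
\[
\pi(e)=2^{-M}\sum_{u\in\F^M}(-1)^{u\cdot He}\rho^{|H^{\top}u|}.
\]
Thus $\pi(0)\ge2^{-M}$. Also, $\pi(e)/\pi(0)$ is the mean of $(-1)^{u\cdot He}$ when $u$ has law proportional to $\rho^{|H^\top u|}$.

Among the rows $j$ with $(He)_j=1$, choose greedily a set $I$ of at least $|e|/\ell^2$ rows with disjoint supports. Given the entries of $u$ outside $I$, those in $I$ are independent, with odds in $[\rho^\ell,\rho^{-\ell}]$. So each $(-1)^{u_j}$, $j\in I$, has conditional mean of modulus at most $1-\rho^\ell$. Multiplying these bounds proves the claim.
\end{proof}

Choose a coset $\mathcal C$ of $\ker H$ whose set $\mathcal F$ of points of weight $\lfloor pn\rfloor$ satisfies $|\mathcal F|\ge e^{-\eta^2n}\binom n{\lfloor pn\rfloor}$. For $\sigma\in\mathcal C$ we have $\PP(\sigma+e+\xi\in\mathcal C)=\pi(e)$. So $V_{\mathcal C}$ has a deep maximum at each point of $\mathcal C$. We will keep most of the maxima in $\mathcal F$ while discarding almost all of $\mathcal C$.

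\subsection{The landscape}

\emph{Random points.} Let $G=\{\tau\in\F^n:\ \bigl||\tau|-qn\bigr|\le2\eta n\}$. For a suitable $c_1$, the set $G$ and each sphere $\{|\tau|=j\}$ contained in it have cardinality between $e^{n(h(q)-c_1\eta)}$ and $e^{n(h(q)+c_1\eta)}$. Put
\[
c_2=\frac{2c_1+2}{\log\frac{1+x}{1+x^2}},\qquad c_3=c_1+2\gamma+1,\qquad
K=\Bigl\lceil\frac{n(s+c_3\eta)}{\log2}\Bigr\rceil,\qquad k=2^K.
\]
For small $\eta$ we have $K\le n$. Let $\tau_g$, $g\in\F^K$, be independent and uniform on $G$. Define
\[
V_0(\sigma)=\sum_{g:\,\tau_g\in\mathcal C}x^{d(\sigma,\tau_g)},\qquad
B=\frac{k(1+x)^n}{|G|},\qquad A=B\pi(0).
\]

Let $\sigma\in\mathcal F$ and $|e|\le\eta n/2$. Then $\EE V_0(\sigma+e)=B\,\PP(\sigma+e+\xi\in\mathcal C\cap G)$. The mean weight of $\sigma+e+\xi$ is within $\eta n$ of $qn$. By Hoeffding's inequality, $\EE V_0(\sigma+e)$ is therefore within $2Be^{-2\eta^2n}$ of $B\pi(e)$.

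By the same inequality, the terms of $V_0(\sigma+e)$ at distance less than $(\vep-\eta)n$ have total mean at most $Be^{-2\eta^2n}$. By \eqref{eq:basic} and $s\ge J(p)$, the sum of the other terms has variance at most
\[
Bx^{(\vep-\eta)n}=B^2\,\frac{|G|}k\,e^{-nh(\vep)+2\gamma\eta n}\le B^2e^{-\eta n}.
\]
As $\eta\le1/4$, these estimates and Lemma \ref{lem:code} give
\begin{equation}\label{eq:V0}
\EE\bigl|V_0(\sigma+e)-B\pi(e)\bigr|\le5Be^{-2\eta^2n}\le5e^{-\eta^2n}A .
\end{equation}

\emph{Random connections.} Any two points of $G$ are joined by a geodesic of the cube that stays in $G$. To see this, note that while both upward and downward flips remain to be made, one kind stays in $G$. After that, the weight moves monotonically to its final value.

For each edge $gg'$ of the cube $\F^K$, choose independently and uniformly such a geodesic $\Gamma_{gg'}$ between $\tau_g$ and $\tau_{g'}$. Let $T\subset G$ be their union. The law of $\Gamma_{gg'}$ is invariant under permutations of the coordinates. So $\Gamma_{gg'}$ contains a given point with probability at most
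\[
\alpha=(n+1)e^{-n(h(q)-c_1\eta)} .
\]
Since $s<h(q)$, we have $k\alpha\le1$ for small $\eta$ and large $n$.

The geodesics belonging to the edges in one direction of $\F^K$ are independent. A given point lies on $n$ or more of them with probability at most $(k\alpha)^n/n!\le1/n!$. A union bound over points and directions shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:cong}
\text{every point lies on at most $n^2$ geodesics and equals $\tau_g$ for at most $2n$ indices $g$.}
\end{equation}

For every $\sigma'\in\F^n$ we also have $\EE V_T(\sigma')\le nk\alpha(1+x)^n\le e^{(2c_1+1)\eta n}A$. Put $\omega=\bigl(\frac{1+x^2}{1+x}\bigr)^{n'}$. The choice of $c_2$ yields
\begin{equation}\label{eq:VT}
\EE\,[\omega V_T(\sigma')]\le e^{-\eta n}A .
\end{equation}

\emph{Fixing the outcome.} Choose $\delta>0$ with $3\delta\le\min\{\delta_0,\eta/2\}$ and $h(3\delta)\le\eta^2/3$. Call $\sigma\in\mathcal F$ \emph{good} if
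\[
\bigl|V_0(\sigma+e)-B\pi(e)\bigr|+\omega V_T(\sigma+e)\le e^{-\eta^2n/3}A\qquad\text{for all }|e|\le3\delta n .
\]
There are at most $e^{nh(3\delta)}$ such vectors $e$. By \eqref{eq:V0}, \eqref{eq:VT} and Markov's inequality, each $\sigma\in\mathcal F$ is good except with probability at most $6e^{-\eta^2n/3}$. Fix an outcome for which \eqref{eq:cong} holds and at least half of $\mathcal F$ is good.

\emph{The set $S$.} The remaining $2n'$ coordinates let the connections carry a large flow while contributing little to the local entropy. In $\Sigma=\F^n\times\F^{n'}\times\F^{n'}$, attach to each index $(g,u)\in\F^K\times\F^{n'}$ the \emph{anchor} $(\tau_g,u,u)$. Let $S$ be the union of the following paths:
\begin{enumerate}
\item[(a)] for each edge $gg'$ and each $u$, the path $\Gamma_{gg'}\times\{(u,u)\}$;
\item[(b)] for each $g$ and each edge $uu'$ of $\F^{n'}$, oriented arbitrarily, the path $(\tau_g,u,u)$, $(\tau_g,u,u')$, $(\tau_g,u',u')$;
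\item[(c)] for each $g$ with $\tau_g\in\mathcal C$ and each $u$, the path from $(\tau_g,u,u)$ to $(\tau_g,u,0)$ that erases the ones of the last component from left to right.
\end{enumerate}
Each path has at most $N$ points and starts at an anchor. Each index starts at most $K+n'+1\le N$ paths. Hence $|S|\le N^2k2^{n'}\le e^{(s+O(\eta))N}$. By \eqref{eq:cong}, each point lies on at most $n^2+2nn'+2n\le N^2$ paths.

\begin{proof}[Proof of Theorem \ref{thm:traps} (i)]
We use a path argument in the manner of \cite{DS}. For $f:S\to\mathbb R$ let $\mathcal D$ be the sum of the squared increments of $f$ over all edges inside $S$. Let $\mathcal D_\Gamma$ be the sum over the edges of a path $\Gamma$. Then $\sum_\Gamma\mathcal D_\Gamma\le N^2\mathcal D$, and the squared difference of any two values of $f$ on $\Gamma$ is at most $N\mathcal D_\Gamma$.

Let $f_\iota$ be the value of $f$ at the anchor with index $\iota$, and let $\bar f$ be the average of these values. Every edge of the index cube $\F^{K+n'}$ corresponds to a path of type (a) or (b). The graph Laplacian of a cube has spectral gap $2$, so $\sum_\iota(f_\iota-\bar f)^2\le\frac12N^3\mathcal D$. Comparing each point of a path with its starting anchor, we get
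\[
\sum_{\tau\in S}(f(\tau)-\bar f)^2\le2N^2\sum_\Gamma\mathcal D_\Gamma+2N^2\sum_\iota(f_\iota-\bar f)^2\le3N^5\mathcal D .
\]
The single copy chain has the uniform invariant law and Dirichlet form $\mathcal D/(N|S|)$. This proves the bound on the gap, and with it the connectedness of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:traps} (ii)]
We claim that for $\sigma'\in\F^n$ and $z\in\F^{2n'}$,
\begin{equation}\label{eq:sandwich}
V_S(\sigma',0)\ge\frac{(1+x)^{n'}}{2n}V_0(\sigma'),\qquad
V_S(\sigma',z)\le N(1+x)^{n'}\bigl(V_0(\sigma')+\omega V_T(\sigma')\bigr).
\end{equation}
The lower bound comes from the endpoints $(\tau_g,u,0)$ and \eqref{eq:cong}.

For the upper bound, first consider the points on paths of type (c). They have the form $(\tau_g,u,u^{(j)})$, where $\tau_g\in\mathcal C$ and $u^{(j)}$ is $u$ with its first $j$ entries set to zero. For each of the $n'+1$ values of $j$, the sum of $x^{d(z,(u,u^{(j)}))}$ over $u$ is a product of $n'$ factors. Each factor is a sum over two distinct points of $\F^2$, so it is at most $1+x$.

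The other points have the form $(\tau,u,u+e')$ with $\tau\in T$ and $|e'|\le1$. For each of the $n'+1$ values of $e'$, the sum over $u$ again factorizes. Now each factor is a sum over two antipodal points of $\F^2$, so it is at most $1+x^2$. This proves \eqref{eq:sandwich}.

Let $\sigma$ be good. Then $V_S(\sigma,0)\ge(1+x)^{n'}A/(4n)$, and so
\[
\Phi(\sigma,0)\ge\bigl(s-h(q)+\log(1+x)-O(\eta)\bigr)N .
\]
For $\delta n\le|e|\le3\delta n$, Lemma \ref{lem:code} and \eqref{eq:sandwich} give
\[
V_S(\sigma+e,z)\le N(1+x)^{n'}A\,\bigl(e^{-c_0\delta n}+e^{-\eta^2n/3}\bigr).
\]
Hence there is $c_4>0$, independent of $N$, such that
\begin{equation}\label{eq:well}
\Phi(\sigma+e,z)\le\Phi(\sigma,0)-c_4N\qquad\text{for all }z\text{ and all }\delta n\le|e|\le3\delta n .
\end{equation}

Select greedily good points $\sigma_1,\dots,\sigma_L$ at mutual distances greater than $4\delta n$. We obtain $L\ge\frac12|\mathcal F|e^{-nh(4\delta)}\ge e^{(h(p)-O(\eta))N}$. The sets
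\[
W_j=\{(\sigma',z):\ d(\sigma',\sigma_j)\le2\delta n\}
\]
are disjoint, and \eqref{eq:well} applies on $\partial W_j$. Since $S\subset G\times\F^{2n'}$, their distance from $S$ is at least $(q-p-2\eta-2\delta)n$, where $q-p=\vep(1-2p)>0$. For small $\eta$ this proves (ii), together with the stated bounds on $|S|$ and $L$.
\end{proof}

\subsection{The replicas}

The algorithm does not keep track of the centre, so a well of $\Phi$ is not automatically a trap. We locate the replicas through the conditional mean of the centre.

\begin{proof}[Proof of Theorem \ref{thm:traps} (iii)]
Let $(X,\boldsymbol\tau)$ have the law $Q$ of \eqref{eq:Q}. Given $X$, the replicas are independent with law $w_X$. Given $\boldsymbol\tau$, the coordinates of $X$ are independent, and the law of $X_i$ depends only on $\tau^1_i,\dots,\tau^y_i$.

Let $\Delta_j(X)$ be the distance between $\sigma_j$ and the first $n$ coordinates of $X$. Put $\overline\Delta_j(\boldsymbol\tau)=\EE[\Delta_j(X)\mid\boldsymbol\tau]$ and
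\[
\mathcal A_j=\{\overline\Delta_j\le2\delta n\},\qquad
\mathcal B_j=\{2\delta n-1<\overline\Delta_j\le2\delta n\}.
\]
The sets $\mathcal A_j$ are disjoint by the triangle inequality. One flip changes $\overline\Delta_j$ by at most one, so the chain can leave $\mathcal A_j$ only from $\mathcal B_j$.

Let $\sigma^*$ maximize $\Phi$ on $W_j$. By \eqref{eq:well}, it is a local maximum and $\Delta_j(\sigma^*)<\delta n$. The conditional variance of $\Delta_j(X)$ given $\boldsymbol\tau$ is at most $n/4$. So given any $\boldsymbol\tau\in\mathcal B_j$, we have $\delta n\le\Delta_j(X)\le3\delta n$ with probability at least $1/2$. By \eqref{eq:well},
\begin{equation}\label{eq:B}
\overline Q(\mathcal B_j)\le2P(\delta n\le\Delta_j\le3\delta n)\le2^{N+1}e^{-c_4yN}P(\sigma^*).
\end{equation}

Next we bound $\overline Q(\mathcal A_j)$ from below. Let $m_i$ be the number of replicas that differ from $\sigma^*$ at coordinate $i$. Then
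\[
Q(X_i\ne\sigma^*_i\mid\boldsymbol\tau)=\frac{x^{y-m_i}}{x^{y-m_i}+x^{m_i}}\le\frac12x^{y/2-m_i},
\qquad\text{so}\qquad
\overline\Delta_j\le\delta n+\frac12\sum_{i\le n}x^{y/2-m_i}.
\]
By Lemma \ref{lem:local},
\[
\EE\bigl[x^{y/2-m_i}\mid X=\sigma^*\bigr]\le\bigl((1-\vep)x^{1/2}+\vep x^{-1/2}\bigr)^y=(\cosh\gamma)^{-y}.
\]
Choose $y_0\ge4/c_4$ with $(\cosh\gamma)^{-y_0}\le\delta$. For $y\ge y_0$, Markov's inequality gives $Q(\boldsymbol\tau\in\mathcal A_j\mid X=\sigma^*)\ge1/2$. Thus $\overline Q(\mathcal A_j)\ge P(\sigma^*)/2$. With \eqref{eq:B} we get
\[
\overline Q(\mathcal B_j)/\overline Q(\mathcal A_j)\le2^{N+2}e^{-c_4yN}\le e^{-c_4yN/2}.
\]
If the chain starts from $\overline Q(\cdot\mid\mathcal A_j)$, its law at each time is at most $\overline Q/\overline Q(\mathcal A_j)$. A union bound over the times $0,\dots,t-1$ finishes the proof.
\end{proof}

\section{Conclusion}

We have determined how rugged the local entropy can be in the regime singled out in \cite{GLV}, that of zero temperature and finite coupling. For superpolynomial $k$, the largest number of local maxima produced by $k$ minima has logarithm asymptotic to $N\Psi_\gamma((\log k)/N)$. The number of high maxima is at most $k^{y_*(\gamma)}$, with optimal exponent. For exponential $k$, neither exponent decreases if one counts only maxima that are deep, far from every minimum, and able to trap the replicas. Coupling the replicas can therefore turn a landscape without barriers into one with more traps than it has ground states.

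These are worst-case results. They do not say how many spurious maxima a particular model such as the perceptron has, or how likely a run from a random initial state is to meet one. We also leave open the sharp constant for polynomial $k$, and the exact number of maxima above a general negative height.

\end{document}
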